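\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,boxruled]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\DontPrintSemicolon
\SetArgSty{textnormal}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\eps}{\varepsilon}

\title{Fully Dynamic Spectral Sparsification of Hypergraphs\\ without Spanners}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Goranci and Momeni (2025) showed that a spectral sparsifier of a weighted hypergraph can be maintained efficiently under hyperedge insertions and deletions. We give a short proof of their theorem, with better bounds. For $n$ vertices, at most $m$ hyperedges, rank $r$ and weight ratio $W$, we maintain a $(1\pm\eps)$-spectral sparsifier of expected size $\Oh(nr^3\eps^{-2}\log^2 n\log m\log(mW))$ in amortized update time $\Oh(r\log n\log^2 m\log(mn))$. The proof uses no spanners and no recursive sparsification. Each hyperedge is sampled once, with a probability read off from breadth-first searches in random sub-hypergraphs, and the searches are maintained by counters that only decrease. The only results we import are general probabilistic inequalities.
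\end{abstract}

\section{Introduction}

A spectral sparsifier replaces a graph by a few reweighted edges that have almost the same Laplacian quadratic form. In the static setting there is a one-step recipe for finding one: sample each edge with probability proportional to its weight times its effective resistance~\cite{SS11}. Soma and Yoshida~\cite{SY19} extended spectral sparsification to hypergraphs, and Bansal, Svensson and Trevisan~\cite{BST19} showed that one-step sampling gives sparsifiers with $\Oh(nr^3\eps^{-2}\log n)$ hyperedges.

When hyperedges are inserted and deleted, the difficulty is to keep the sampling probabilities up to date. Goranci and Momeni~\cite{GM25} and, independently, Khanna, Li and Putterman~\cite{KLP25} obtained fully dynamic algorithms that get around this difficulty by maintaining bundles of spanners, as Abraham et al.~\cite{ADKKP16} had done for graphs.

We show that suitable probabilities can be maintained directly, by a much simpler data structure than a dynamic spanner. This gives the following theorem.

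\begin{theorem}\label{th:main}
Fix a constant $\gamma\ge1$ and let $0<\eps\le1$. Suppose that an oblivious adversary applies hyperedge insertions and $\Oh(n^\gamma)$ hyperedge deletions to an initially empty hypergraph $H$ on $n$ vertices, so that $H$ always has at most $m$ hyperedges, rank at most $r$, and weight ratio at most $W$. There is a fully dynamic algorithm whose output, with probability $1-\Oh(1/n^2)$, is a $(1\pm\eps)$-spectral hypersparsifier of $H$ after every update. The expected size of the output at any given time is
\[
\Oh\bigl(nr^3\eps^{-2}\log^2 n\,\log m\,\log(mW)\bigr),
\]
and the amortized update time is
\[
\Oh\bigl(r\log n\,\log^2 m\,\log(mn)\bigr).
\]
\end{theorem}

Under the same hypotheses, the main theorem of~\cite{GM25} gives success probability $1-\Oh(\lceil\log m\rceil/n^2)$, with expected size and expected amortized update time
\[
\Oh(nr^3\eps^{-2}\log^2m\log^5n\log W)
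\qquad\text{and}\qquad
\Oh(r^4\eps^{-2}\log^2m\log^5n\log r).
\]
Here, as usual, each logarithmic factor is read as being at least $1$. Since $\log(mW)=\Oh(\log m\log W)$ and $\log(mn)=\Oh(\log m\log n)$, Theorem~\ref{th:main} implies that result for all values of the parameters. Our time bound holds for every outcome of the random choices, is linear in $r$, and does not depend on $\eps$.

\subsection{Technical Overview}

The \emph{importance} $\tau_e$ of a hyperedge $e$ is the largest fraction of the total energy that $e$ can carry. Independent sampling according to upper bounds on the importances yields a sparsifier (Lemma~\ref{lem:sampling}). Our task is therefore to maintain such upper bounds with a small sum.

We get them from one random experiment. Suppose for now that all weights are $1$. Put each hyperedge in a set $F$ with probability $q$, and give each vertex $z$ a geometrically distributed height $h_z=\Oh(\log n)$. Let the heights spread through $F$, losing one unit per hop, so that a vertex $v$ gets the level $\varphi_v=\max_z(h_z-d_F(z,v))$. We \emph{flag} a hyperedge if two of its vertices have levels that differ by at least $2$. The experiment has three properties.
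\begin{enumerate}
\item \emph{Important hyperedges are often flagged} (Lemma~\ref{lem:often}). If $\tau_e\gg q\log n$, then two vertices of $e$ are likely to be far apart in $F$. Their levels are then independent, and differ by at least $2$ with constant probability.
\item \emph{Few hyperedges are flagged} (Lemma~\ref{lem:few}). Adding a flagged hyperedge to $F$ would change the levels, but the levels are determined by at most $n$ members of $F$. This bounds the expected number of flags by $n/q$.
\item \emph{Flags are easy to maintain under deletions} (Lemma~\ref{lem:decremental}). The levels only decrease, and they take $\Oh(\log n)$ values.
\end{enumerate}
We repeat the experiment for $q=1,\frac12,\frac14,\dots$ and estimate $\tau_e$ by adding up the values $q$ of the experiments that flag $e$. Insertions are handled by the standard method of rebuilding buckets of doubling size.

By comparison, the proof in~\cite{GM25} splits the hyperedges by cardinality and sparsifies each class in $\Oh(\log m)$ successive rounds. Each round peels off a sequence of spanners, each of which is built on what the earlier ones leave. To keep updates from multiplying along this chain, the spanners must be monotone. That requires a dynamic clustering hierarchy and a bound on how often a vertex changes its parent in it~\cite{BKS12,ADKKP16}. None of these steps occurs here, because no experiment takes the output of another as its input. The proof in~\cite{GM25} also quotes a static sampling theorem that rests on generic chaining. We prove the version we need.

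\subsection{Related Work}

The closest results are~\cite{GM25} and~\cite{KLP25}. The latter combines dynamic spanners with vertex sampling and obtains a nearly optimal size, which is better than ours for large $r$; we do not reprove that bound. See~\cite{FGM25} for a discussion of both papers and for directed hypergraphs, and~\cite{JLS23,Lee23,LZ26} for sharper static bounds. For graphs, a recent algorithm based on expanders also handles adaptive adversaries~\cite{Ada26}.

Several of our ingredients are borrowed. Bounding effective resistances through distances in random subgraphs is an idea of Kapralov and Panigrahy~\cite{KP12}. Randomly shifted distances are due to Miller, Peng and Xu~\cite{MPX13}, and Forster and Goranci~\cite{FG19} maintained the resulting clusters dynamically. We need only the shifted distances and not the clusters, so a form of the Even--Shiloach algorithm~\cite{ES81} suffices. Lemma~\ref{lem:few} is an analogue of the sampling lemma of Karger, Klein and Tarjan~\cite{KKT95}, and we prove it by an exchange argument in the style of~\cite{Cha98,CLMMPS15}. Lemma~\ref{lem:sampling} is a variant of the theorem of~\cite{BST19}. Its proof follows their comparison with a graph, using a contraction inequality in place of chaining. The buckets are those of Bentley and Saxe~\cite{BS80}, also used in~\cite{ADKKP16,GM25,KLP25}. Our contribution is the flagging experiment and the observation that it can replace the spanner machinery.

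\section{Preliminaries}

A hypergraph $H=(V,E,w)$ has a set $V$ of $n\ge2$ vertices, a set $E$ of subsets of $V$, and a weight $w_e>0$ for each $e\in E$. We ignore hyperedges with fewer than two vertices, as they carry no energy. Throughout, $|e|\le r$ for all $e\in E$, $|E|\le m$ with $m\ge2$, and $w_e/w_f\le W$ for all $e,f\in E$. Repeated hyperedges are treated in Remark~\ref{rem:parallel}.

An oblivious adversary fixes the update sequence before the algorithm makes any random choice. We write $\log$ for the logarithm to base $2$. Arithmetic on weights, rounding a weight to a power of two, and drawing a uniform number from $[0,1]$ take constant time.

\paragraph{Spectral Hypergraph Sparsification.}
For $x\in\mathbb R^V$, define
\[
\Delta_e(x)=\max_{u,v\in e}|x_u-x_v|
\qquad\text{and}\qquad
Q_H(x)=\sum_{e\in E}w_e\Delta_e(x)^2 .
\]
We call $Q_H(x)$ the \emph{energy} of $x$. A reweighted sub-hypergraph $\tilde H$ is a \emph{$(1\pm\eps)$-spectral hypersparsifier} of $H$ if
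\[
(1-\eps)Q_{\tilde H}(x)\le Q_H(x)\le(1+\eps)Q_{\tilde H}(x)\qquad\text{for all }x\in\mathbb R^V .
\]
For $0<\eps\le1$, this holds whenever $|Q_{\tilde H}(x)-Q_H(x)|\le\frac\eps2Q_H(x)$ for all $x$. The \emph{size} of $\tilde H$ is its number of hyperedges.

\paragraph{Importance.}
The importance of $e\in E$ is
\[
\tau_e=\max_{x:\,Q_H(x)>0}\frac{w_e\Delta_e(x)^2}{Q_H(x)}\in(0,1].
\]
The maximum is attained because $\sqrt{Q_H}$ is a norm modulo the vectors that are constant on every hyperedge. In a graph, $\tau_e$ is $w_e$ times the effective resistance of $e$.

\paragraph{Hop Distance.}
Let $F\subseteq E$. A \emph{hyperpath} from $u$ to $v$ in $F$ is a sequence of members of $F$ in which the first contains $u$, the last contains $v$, and consecutive ones intersect. We let $d_F(u,v)$ be the least number of hyperedges in such a hyperpath, or $\infty$ if there is none, and we set $d_F(v,v)=0$. This distance ignores the weights.

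\paragraph{Probabilistic Inequalities.}
We use the Chernoff bound in the following form: a sum of independent $\{0,1\}$-valued variables with total mean $\mu$ is at most $\mu/2$ with probability at most $\exp(-\mu/8)$.

The next three facts are needed only for Lemma~\ref{lem:sampling}. In them, $i$ and $j$ range over finite sets, and the $\sigma$'s are uniform random signs, independent of each other and of everything else. The set $X$ is countable. By passing to a dense subset, the facts also apply to continuous functions on a compact set $X\subseteq\mathbb R^n$.

\begin{fact}[Symmetrization~\cite{LT91} and Talagrand's inequality~\cite{Mas00,KR05}]\label{fact:talagrand}
Let $Y_i\colon X\to[0,b]$ be independent random functions with $\sum_i\operatorname{Var}Y_i(x)\le\nu$ for all $x\in X$, and let $Z=\sup_{x}|\sum_i(Y_i(x)-\Ex Y_i(x))|$. Then
\[
\Ex Z\le2\,\Ex\sup_x\Bigl|\sum_i\sigma_iY_i(x)\Bigr| .
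\]
Moreover, for every $t>0$, with probability at least $1-\exp(-t)$ we have $Z\le2\,\Ex Z+C(\sqrt{\nu t}+bt)$, where $C$ is an absolute constant.
\end{fact}

\begin{fact}[Vector contraction {\cite[Theorem 3]{Mau16}}, applied to the $1$-Lipschitz function $\max$]\label{fact:contraction}
For bounded functions $f_{ij}\colon X\to\mathbb R$,
\[
\Ex\sup_x\sum_i\sigma_i\max_jf_{ij}(x)\le\sqrt2\;\Ex\sup_x\sum_{i,j}\sigma_{ij}f_{ij}(x).
\]
\end{fact}

\begin{fact}[Matrix Bernstein {\cite[Theorem 6.1.1]{Tro15}}]\label{fact:bernstein}
Let $R_i$ be independent symmetric random matrices of a common dimension at most $n$, with $\Ex R_i=0$, $\|R_i\|\le b$, and $\|\sum_i\Ex R_i^2\|\le\nu$. Then
\[
\Ex\Bigl\|\sum_iR_i\Bigr\|\le\sqrt{2\nu\ln(2n)}+\tfrac13\,b\ln(2n).
\]
\end{fact}

\section{The Algorithm}

Section~\ref{sec:static} gives a static algorithm, and Section~\ref{sec:dynamic} shows how to maintain its output under updates. We fix a failure probability $0<\delta<1$ and a sufficiently large absolute constant $c_0$, and set
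\[
D=\lceil\log n\rceil+3,\qquad
L=\lceil64\ln(2m/\delta)\rceil,\qquad
K=c_0\,\eps^{-2}\bigl(r^3\log n+\log(2/\delta)\bigr).
\]

\subsection{Static \texorpdfstring{$(1\pm\eps)$}{(1 +/- epsilon)}-Spectral Hypersparsifier}\label{sec:static}

We first show that upper bounds on the importances are enough for sampling.

\begin{lemma}[Variant of \cite{BST19}]\label{lem:sampling}
Suppose that $\min\{1,K\tau_e\}\le p_e\le1$ for all $e\in E$. Keep each hyperedge $e$ independently with probability $p_e$, and give it weight $w_e/p_e$ if it is kept. With probability at least $1-\delta/2$, the result $\tilde H$ is a $(1\pm\eps)$-spectral hypersparsifier of $H$.
\end{lemma}

\begin{proof}
Assume $E\neq\emptyset$. Let $\bar x_e$ denote the average of $x$ over $e$, and define the symmetric matrix $M$ by
\[
x^\top Mx=\sum_{e\in E}\frac{w_e}{|e|}\sum_{\{u,v\}\subseteq e}(x_u-x_v)^2=\sum_{e\in E}w_e\sum_{u\in e}(x_u-\bar x_e)^2 .
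\]
The last expression shows that $\frac12Q_H(x)\le x^\top Mx\le rQ_H(x)$. Vectors in $\ker M$ are constant on every hyperedge, so we may work in $(\ker M)^\perp$, where $M$ is invertible. Let $X$ be the compact set of vectors in this space with $Q_H(x)\le1$. It suffices to show that $Z=\sup_{x\in X}|Q_{\tilde H}(x)-Q_H(x)|$ is at most $\eps/2$.

Hyperedges with $p_e=1$ do not contribute to $Z$. From now on, $e$ ranges over the other hyperedges, which satisfy $\tau_e\le p_e/K$. Let $\xi_e$ indicate that $e$ is kept, and put $Y_e(x)=(\xi_e/p_e)\,w_e\Delta_e(x)^2$. For $x\in X$ we have $0\le Y_e(x)\le1/K$, and hence $\sum_e\operatorname{Var}Y_e(x)\le\sum_e\Ex Y_e(x)/K\le1/K$. By Fact~\ref{fact:talagrand} with $t=\ln(2/\delta)$, we have $Z\le2\,\Ex Z+\eps/4$ with probability at least $1-\delta/2$. It remains to show that $\Ex Z\le\eps/8$.

Substitute $y=M^{1/2}x$. For $\{u,v\}\subseteq e$, let $A_{e,uv}$ be the positive semidefinite matrix with $y^\top A_{e,uv}\,y=w_e(x_u-x_v)^2$. This quantity is at most $\tau_eQ_H(x)\le2\tau_e\|y\|^2$. Together with the definition of $M$, this gives
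\begin{equation}\label{eq:A}
\|A_{e,uv}\|\le\frac{2p_e}{K}
\qquad\text{and}\qquad
\sum_{e}\sum_{\{u,v\}\subseteq e}A_{e,uv}\preceq rI .
\end{equation}
Let $R_e=(\xi_e/p_e)\sum_{\{u,v\}\subseteq e}\sigma_{e,uv}A_{e,uv}$. Then
\[
\Ex Z\le4\,\Ex\sup_{x\in X}\sum_e\sigma_eY_e(x)
\le4\sqrt2\;\Ex\sup_{x\in X}\sum_ey^\top R_e\,y
\le4\sqrt2\,r\;\Ex\Bigl\|\sum_eR_e\Bigr\| .
\]
The first step is symmetrization; dropping the absolute value costs a factor of $2$, because $0\in X$ and the signs are symmetric. The second step is Fact~\ref{fact:contraction}, applied with the $\xi_e$ fixed. The third uses $\|y\|^2\le r$.

The matrices $R_e$ are independent and have mean zero. By~\eqref{eq:A}, $\|R_e\|\le r^2/K$ and
\[
\sum_e\Ex R_e^2=\sum_e\sum_{\{u,v\}\subseteq e}\frac{A_{e,uv}^2}{p_e}\preceq\frac{2r}{K}\,I .
\]
Fact~\ref{fact:bernstein} now gives $\Ex Z=\Oh\bigl(\sqrt{(r^3\log n)/K}+(r^3\log n)/K\bigr)$, which is at most $\eps/8$ when $c_0$ is large enough.
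\end{proof}

The experiment that detects important hyperedges is Algorithm~\ref{alg:flag}.

\begin{algorithm}[ht]
\KwIn{a set $S\subseteq E$ and a number $\lambda$ with $w_e\le\lambda$ for all $e\in S$}
\KwOut{a set of flagged hyperedges of $S$}
Put each $e\in S$ in $F$ independently with probability $w_e/\lambda$\;
For each vertex $z$, independently draw $g_z\in\{0,1,2,\dots\}$ with $\Prob[g_z\ge k]=2^{-k}$, and set $h_z\gets\min\{g_z,D\}$\;
For each vertex $v$, set $\varphi_v\gets\max_z\,(h_z-d_F(z,v))$\;
Flag each $e\in S$ with $\Delta_e(\varphi)\ge2$\;
\caption{\textsc{Flag}$(S,\lambda)$}\label{alg:flag}
\end{algorithm}

The levels $\varphi_v$ lie in $\{0,\dots,D\}$ and satisfy the breadth-first search recurrence
\begin{equation}\label{eq:bfs}
\varphi_v=\max\bigl(\{h_v\}\cup\{\varphi_u-1: u,v\in f\text{ for some }f\in F\}\bigr).
\end{equation}
In particular, $\Delta_f(\varphi)\le1$ for every $f\in F$.

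\begin{lemma}\label{lem:often}
If $e\in S$ and $w_e/\lambda\le\tau_e/(32D)$, then Algorithm~\ref{alg:flag} flags $e$ with probability at least $1/8$.
\end{lemma}

\begin{proof}
By the definition of $\tau_e$, there are a vector $x$ and vertices $u,v\in e$ with $x_u-x_v=1$ and $Q_H(x)=w_e/\tau_e$.

\underline{The two vertices are far apart:}
if $d_F(u,v)\le2D$, then $F$ contains at most $2D$ distinct hyperedges whose values $\Delta_f(x)$ sum to at least $1$. By Cauchy--Schwarz, $\sum_{f\in F}\Delta_f(x)^2\ge1/(2D)$ in that case. On the other hand,
\[
\Ex\sum_{f\in F}\Delta_f(x)^2\le\frac{Q_H(x)}{\lambda}=\frac{w_e}{\lambda\tau_e}\le\frac1{32D}.
\]
By Markov's inequality, $d_F(u,v)>2D$ with probability at least $15/16$. Fix any $F$ for which this holds.

\underline{Their levels differ:}
let $\psi_u$ be the maximum of $g_z-d_F(z,u)$ over the ball $\{z:d_F(z,u)\le D\}$, and define $\psi_v$ likewise. The two balls are disjoint, so $\psi_u$ and $\psi_v$ are independent nonnegative integers. For every integer $k\ge0$,
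\[
\Prob[\psi_u\ge k+2]\ge\tfrac14\,\Prob[\psi_u\ge k].
\]
To see this, fix an order on the ball and condition on $z$ being its first vertex with $g_z\ge k+d_F(z,u)$. Since $g_z$ is geometric, it is then at least $k+d_F(z,u)+2$ with probability $1/4$. The same inequality holds for $\psi_v$, so by independence
\[
\Prob\bigl[|\psi_u-\psi_v|\ge2\bigr]\ge\tfrac14\,\Prob[\psi_u\ge\psi_v]+\tfrac14\,\Prob[\psi_v\ge\psi_u]\ge\tfrac14 .
\]
Except with probability $n2^{-D-1}\le1/16$, every $g_z$ is at most $D$. In that case $h=g$, and vertices outside the respective balls contribute only negative terms to $\varphi_u$ and $\varphi_v$. Thus $\varphi_u=\psi_u$ and $\varphi_v=\psi_v$. Altogether, $e$ is flagged with probability at least $\frac{15}{16}\bigl(\frac14-\frac1{16}\bigr)>\frac18$.
\end{proof}

\begin{lemma}\label{lem:few}
In Algorithm~\ref{alg:flag}, the sum of $w_e/\lambda$ over the flagged hyperedges has expectation at most $n$.
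\end{lemma}

\begin{proof}
Fix the heights, and write $\varphi(F')$ for the levels that a set $F'$ of hyperedges would produce. Call $e$ \emph{pivotal} if $e\in F$ and $\varphi(F\setminus\{e\})\ne\varphi(F)$.

At most $n$ hyperedges are pivotal. Indeed, for each $v$ with $\varphi_v>h_v$, use~\eqref{eq:bfs} to mark one hyperedge of $F$ that contains $v$ and a vertex of level $\varphi_v+1$. Removing an unmarked hyperedge raises no level, and by induction from the top level downwards it lowers none.

Let $I_e$ be the event that $\Delta_e(\varphi(F\setminus\{e\}))\ge2$. It is independent of the event $e\in F$. If $e$ is flagged, then $e\notin F$, so $I_e$ holds. If $e\in F$ and $I_e$ holds, then $e$ is pivotal, because $\Delta_e(\varphi(F))\le1$. Therefore
\[
\sum_{e\in S}\frac{w_e}{\lambda}\,\Prob[e\text{ is flagged}]
\le\sum_{e\in S}\Prob[e\in F]\,\Prob[I_e]
\le\sum_{e\in S}\Prob[e\text{ is pivotal}]\le n. \qedhere
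\]
\end{proof}

Algorithm~\ref{alg:sparsify} turns flags into sampling probabilities. It takes an arbitrary partition of $E$ into \emph{buckets}. One bucket is enough in the static setting; we will use more to handle insertions. Importances always refer to the whole hypergraph $H$.

\begin{algorithm}[ht]
\KwIn{a hypergraph $H=(V,E,w)$ and a partition of $E$ into buckets $E_0,\dots,E_\ell$}
\KwOut{a reweighted sub-hypergraph $\tilde H$}
\ForEach{bucket $E_j$ and each $\lambda\in\{2^i:i\in\mathbb Z\}$ for which $S=\{e\in E_j:\lambda/m\le w_e\le\lambda\}$ is nonempty}{
Perform $L$ independent runs of \textsc{Flag}$(S,\lambda)$\;
}
\ForEach{$e\in E$}{
$s_e\gets$ the sum of $w_e/\lambda$ over all runs that flag $e$\;
$\tilde\tau_e\gets64D\,(1/m+16s_e/L)$ and $p_e\gets\min\{1,K\tilde\tau_e\}$\;
Draw $U_e$ uniformly from $[0,1]$; if $U_e\le p_e$, put $e$ in $\tilde H$ with weight $w_e/p_e$\;
}
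\caption{\textsc{Sparsify}$(H,E_0,\dots,E_\ell)$}\label{alg:sparsify}
\end{algorithm}

\begin{lemma}\label{lem:static}
The output of Algorithm~\ref{alg:sparsify} is a $(1\pm\eps)$-spectral hypersparsifier of $H$ with probability at least $1-\delta$. Its expected size is $\Oh(nKD(\ell+1)\log(mW))$.
\end{lemma}

\begin{proof}
\underline{Approximation:}
we claim that $\Prob[\tilde\tau_e<\tau_e]\le\delta/(2m)$ for each $e\in E$. This is clear if $\tau_e\le64D/m$. Otherwise, let $\lambda$ be the power of two with
\[
\frac{\tau_e}{64D}<\frac{w_e}{\lambda}\le\frac{\tau_e}{32D}.
\]
Then $1/m\le w_e/\lambda\le1$, so $e$ takes part in $L$ runs with this $\lambda$. By Lemma~\ref{lem:often} and the Chernoff bound, at least $L/16$ of them flag $e$, except with probability $\exp(-L/64)\le\delta/(2m)$. When they do, $\tilde\tau_e\ge64D\,w_e/\lambda>\tau_e$. This proves the claim.

Thus, with probability at least $1-\delta/2$, the runs give $\tilde\tau_e\ge\tau_e$ for all $e$. The numbers $U_e$ are independent of the runs, so we may condition on such an outcome and apply Lemma~\ref{lem:sampling}.

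\underline{Size:}
each bucket uses at most $1+\log(mW)$ values of $\lambda$. By Lemma~\ref{lem:few}, each run contributes at most $n$ to $\Ex\sum_es_e$. The expected size is therefore
\[
\Ex\sum_ep_e\le64KD\bigl(1+16n(\ell+1)(1+\log(mW))\bigr). \qedhere
\]
\end{proof}

\subsection{Dynamic \texorpdfstring{$(1\pm\eps)$}{(1 +/- epsilon)}-Spectral Hypersparsifier}\label{sec:dynamic}

We first maintain a single run of Algorithm~\ref{alg:flag} under deletions. We then maintain all of Algorithm~\ref{alg:sparsify} under both kinds of update.

\subsubsection{Decremental Implementation of Algorithm~\ref{alg:flag}}

A run makes its random choices once, when it starts. A deleted hyperedge is removed from $S$ and from $F$, and the heights stay the same.

\begin{lemma}\label{lem:decremental}
The flags of a run of \textsc{Flag}$(S,\lambda)$ can be computed, and then maintained under any sequence of deletions, in total time $\Oh(rD|S|)$, where $|S|$ is the initial number of hyperedges.
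\end{lemma}

\begin{proof}
Only the vertices covered by $S$ matter. We build their incidence lists with a search tree, and draw each of their heights with at most $D$ coin flips. This takes $\Oh(rD|S|)$ time.

Let $V_k=\{v:\varphi_v\ge k\}$. For each $e\in S$, each covered vertex $v$, and $1\le k\le D$, we store the counters
\[
a_{e,k}=|e\cap V_k|
\qquad\text{and}\qquad
c_{v,k}=\mathbf 1[h_v\ge k]+\bigl|\{f\in F: v\in f,\ a_{f,k+1}>0\}\bigr|,
\]
where $a_{e,D+1}=0$. By~\eqref{eq:bfs}, $v\in V_k$ if and only if $c_{v,k}>0$. So the counters can be initialized in the order $k=D,\dots,1$. After a deletion, we restore them by three rules.
\begin{enumerate}
\item When $f\in F$ is deleted, decrement $c_{v,k}$ for every $v\in f$ and every $k$ that had $a_{f,k+1}>0$.
\item When $c_{v,k}$ reaches zero, decrement $a_{e,k}$ for every remaining $e\in S$ that contains $v$.
\item When $a_{f,k+1}$ reaches zero for a remaining $f\in F$ and $k\ge1$, decrement $c_{v,k}$ for every $v\in f$.
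\end{enumerate}
By downward induction on $k$, all counters are correct once these decrements have been carried out. Counters never increase, so each triple $(v,e,k)$ with $v\in e$ causes at most one decrement of $a_{e,k}$ and at most one of $c_{v,k}$. There are at most $rD|S|$ such triples.

Finally, $e$ is flagged if and only if some $k$ satisfies $a_{e,k+1}>0$ and $a_{e,k}<|e|$. We store the number of such $k$ for each $e$, at constant extra cost per decrement.
\end{proof}

\subsubsection{The Fully Dynamic Algorithm}

We keep buckets $E_0,\dots,E_\ell$, where $\ell=\lceil\log m\rceil$, together with the runs that Algorithm~\ref{alg:sparsify} performs for them. All buckets start empty.

To \emph{insert} $e$, draw $U_e$ and find the least $j$ with
\[
1+|E_0|+\dots+|E_j|\le2^j .
\]
Such a $j\le\ell$ exists because $H$ has at most $m$ hyperedges after the insertion. Move $e$ and all hyperedges of $E_0,\dots,E_{j-1}$ into $E_j$. Then \emph{rebuild} $E_j$: discard the runs of $E_0,\dots,E_j$, start the runs for $E_j$ with fresh randomness, and recompute $s_f$ for all $f\in E_j$.

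To \emph{delete} $e$, remove it from its bucket, from $\tilde H$, and from every run that contains it, using Lemma~\ref{lem:decremental}. Each time a flag of some hyperedge $f$ changes, adjust $s_f$.

Whenever $s_f$ is set or adjusted, we recompute $p_f$, compare it with the stored number $U_f$, and update the membership and weight of $f$ in $\tilde H$. This takes constant time.

\begin{lemma}\label{lem:dynamic}
On any update sequence, this algorithm has amortized update time $\Oh(rDL\log^2m)$. If the sequence is fixed in advance, then at each fixed time $\tilde H$ is a $(1\pm\eps)$-spectral hypersparsifier of $H$ with probability at least $1-\delta$, and has expected size $\Oh(nKD\log m\log(mW))$.
\end{lemma}

\begin{proof}
\underline{Approximation and size:}
the contents of the buckets and the times of the rebuilds depend only on the update sequence. At a fixed time, each run therefore has a fixed set $S$ of surviving hyperedges, and its set $F$ contains each $e\in S$ independently with probability $w_e/\lambda$. The runs and the numbers $U_e$ are mutually independent. So $\tilde H$ has exactly the distribution of the output of Algorithm~\ref{alg:sparsify} on the current hypergraph and buckets, and Lemma~\ref{lem:static} applies.

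\underline{Update time:}
each hyperedge lies in at most $1+\log m$ of the sets $S$. When $E_j$ is rebuilt, we form these sets by sorting the pairs $(\lambda,e)$, in $\Oh(|E_j|\log^2m)$ time. By Lemma~\ref{lem:decremental}, the rebuild and all later work in its runs cost $\Oh(|E_j|\cdot rDL\log m)$ in total. This also covers the sorting, as $L\ge\log m$.

We charge this cost to the hyperedges that have just entered $E_j$. They form at least half of the bucket. This is clear for $j=0$, and for $j\ge1$ the minimality of $j$ shows that there are more than $2^{j-1}$ of them, while $|E_j|\le2^j$. A hyperedge only moves to higher buckets, so each inserted hyperedge is charged at most $\ell+1$ times, for a total of $\Oh(rDL\log^2m)$. Finding $j$, and locating a hyperedge in a search tree, add $\Oh(r\log(mn))$ time per update.
\end{proof}

It remains to choose $\delta$.

\begin{proof}[Proof of Theorem~\ref{th:main}]
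There are at most $n^r$ possible hyperedges, so we may assume that $m\le n^r$. Apply Lemma~\ref{lem:dynamic} with $\delta=1/(mn^{\gamma+2})$. The number of insertions exceeds the number of deletions by at most $m$, so there are at most $m+\Oh(n^\gamma)$ updates. By a union bound, $\tilde H$ is a $(1\pm\eps)$-spectral hypersparsifier after all of them with probability $1-\Oh(1/n^2)$.

We have $\log(2/\delta)=\Oh(\log(mn))=\Oh(r\log n)$. Hence $K=\Oh(r^3\eps^{-2}\log n)$, $L=\Oh(\log(mn))$ and $D=\Oh(\log n)$. Substituting these values in Lemma~\ref{lem:dynamic} gives the stated size and update time.
\end{proof}

\begin{remark}\label{rem:parallel}
Theorem~\ref{th:main} also holds if hyperedges may be repeated, in which case $m$ can exceed $n^r$. Represent all copies of a vertex set by one of them, carrying their total weight. Each update then becomes at most one deletion and one insertion in a hypergraph with at most $m'=\min\{m,n^r\}$ hyperedges and weight ratio at most $mW$. Lemma~\ref{lem:dynamic} does not limit the number of deletions, so it applies to this hypergraph, again with $\delta=1/(mn^{\gamma+2})$. The bounds on the failure probability and the update time follow as before. So does the size bound, because $\log m'\le\min\{\log m,\,r\log n\}$ gives $K\log m'=\Oh(r^3\eps^{-2}\log n\log m)$.
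\end{remark}

\end{document}
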